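\documentclass[11pt, onecolumn, technote]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title{Mutual Information and Its Gaussian Approximation:\\ An Exact Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information $I$ of a channel with output in $\R^d$ is often approximated by keeping the conditional mean and replacing the prediction error by independent Gaussian noise of the same covariance. The resulting value $I_G$ is known to be a lower bound when the conditional mean is normally distributed. We determine what $I_G/d$ guarantees for arbitrary inputs. Let $r=(1-e^{-2I/d})^{1/2}$ be the informational correlation per dimension, and define $r_G$ likewise. We prove that $r\geq r_G^2$ whenever the output has finite variance and the error covariance is non-singular. For every value of $r_G$ in $(0,1)$, equality is approached as $d\to\infty$. The extremal inputs achieve the capacity of the Gaussian channel. For any fixed $k$, the extremal errors can be chosen so that, given the input, any $k$ of their coordinates are exactly independent standard normals. Thus the square law is the best bound on $I/d$ in terms of $I_G/d$ that holds in all dimensions, and matching any fixed number of conditional moments does not improve it.
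\end{abstract}

\section{Introduction}

Mutual information depends on the whole distribution of a channel's output, whereas physical models and regression analyses usually deliver only moments. A common response is to calculate the information as though the noise were Gaussian (see, for example, \cite{TCB}). Bowsher and Voliotis \cite{BV} gave a condition under which such a calculation is safe. If the conditional mean of the output is normally distributed, then replacing the prediction error by independent Gaussian noise of the same covariance cannot increase the mutual information. They proposed this bound for signaling systems with many outputs. The normality condition, however, excludes a finite set of treatments, and it excludes a mean response that lies on a curved surface. How much of the Gaussian value is guaranteed without it?

For Gaussian inputs and independent additive noise, it is classical that Gaussian noise is least informative \cite{DC}. This already fails for a binary input \cite{SV}. For general inputs, the argument behind the half-bit bounds of \cite{ZF,ZE} shows that the Gaussian value is too large by at most half a bit per dimension. That statement is empty when each output carries less than half a bit, as is natural when the outputs are many and noisy. It also leaves open whether any loss remains once higher conditional moments are known to be Gaussian too.

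Here we find the exact worst case per dimension, at every information level. On the scale of Linfoot's informational correlation \cite{Linfoot}, the true value is at least the square of the Gaussian value (Theorem \ref{thm:lower}). This bound uses only the conditional mean and the average error covariance. Our main construction shows that it is attained in the limit of high dimension, even by channels that agree exactly with the Gaussian channel on every set of $k$ outputs, for any fixed $k$ (Theorem \ref{thm:sharp}). We also show that, with the first two conditional moments matched exactly, the Gaussian value can be too large by a power of the dimension (Theorem \ref{thm:poly}).

The lower bound rests on the relation between information and estimation error \cite{GSV} and on its single crossing property \cite{GWSV,BPPS}. The construction borrows ideas from superposition coding \cite{JB} and multiple descriptions \cite{EC}, and uses the theorem of Reeves and Pfister \cite{RP} on Reed--Muller codes. It contrasts with results showing that particular concatenated codes tolerate errors with limited independence (see \cite{GS}).

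\section{Setup and Notation}

Let $X$ be an input and $Z\in\R^d$ an output with $\E|Z|^2<\infty$. We write $\V$ for a covariance matrix and put
\[
M=\E[Z|X],\qquad \Sigma=\E\{\V[Z|X]\}=\E[(Z-M)(Z-M)^{\mathrm T}].
\]
We always assume that $\Sigma$ is non-singular. The error $Z-M$ may otherwise depend on $X$ in any way. Logarithms are natural, $H$ and $h$ denote discrete and differential entropy, and $D$ is relative entropy. The letters $G,G'$ denote standard normal vectors independent of each other and of the variables already introduced.

The \emph{Gaussian approximation} to $I=I(X;Z)$ is
\begin{equation}
I_G=I(M;M+\Sigma^{1/2}G).
\end{equation}
It is finite and depends only on $\Sigma$ and the distribution of $M$. With $\nu=\det\Sigma/\det\V[Z]$ as in \cite{BV}, we have $I_G\leq\log(\nu^{-1/2})$, with equality when $M$ is normal. The bound of \cite{BV} says that $I\geq I_G$ in that case.

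Define the continuous, increasing function
\begin{equation}
\psi(\kappa)=-\tfrac12\log\{1-(1-e^{-2\kappa})^2\}=\kappa-\tfrac12\log(2-e^{-2\kappa}),\qquad\kappa\geq0.
\end{equation}
With $r=(1-e^{-2I/d})^{1/2}$ and $r_G=(1-e^{-2I_G/d})^{1/2}$, the square law reads
\begin{equation}\label{eq:main}
I\geq d\,\psi(I_G/d),\qquad\text{or equivalently}\qquad r\geq r_G^2.
\end{equation}
We often parametrise $\kappa$ by a signal-to-noise ratio $v$:
\begin{equation}\label{eq:param}
\kappa=\tfrac12\log(1+v),\qquad \rho=\frac{v}{1+v},\qquad \psi(\kappa)=-\tfrac12\log(1-\rho^2).
\end{equation}

Finally, call a pair $(X,Z)$ in $\R^d\times\R^d$ \emph{$k$-wise Gaussian} if, conditionally on each value of $X$, any $k$ or fewer coordinates of $Z-X$ are independent $\cN(0,1)$ variables. All conditional moments of $Z$ of total order at most $k$ then equal those of $X+G$. For $k\geq2$ we have $M=X$, $\Sigma=\Id$ and $I_G=I(X;X+G)$.

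\section{Lower bounds on mutual information and capacity}

Our strategy is to give an observer a Gaussian measurement of $M$, and to ask how much a regression on $Z$ improves the observer's prediction. The following Lemma describes one such regression.

\begin{lem}\label{lem:reg}
Let $M\in\R^d$ be square integrable, let $W$ be any random variable, and put $K=\E\{\V[M|W]\}$. Suppose that $\E[N|M,W]=0$ and $\E[NN^{\mathrm T}]=\tau\Id$ with $\tau>0$. Then
\[
\E\{\V[M|W,M+N]\}\preceq K-K^2(K+\tau\Id)^{-1}.
\]
The right side has trace at most $d\tau q/(q+\tau)$, where $q=d^{-1}\tr K$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

Multiplying $Z$ by $\Sigma^{-1/2}$ changes neither $I$ nor $I_G$, so we may take $\Sigma=\Id$. Put $Y_s=\sqrt sM+G$ and $K_s=\E\{\V[M|Y_s]\}$. For every square integrable $M$, the identity of \cite{GSV} states that
\begin{equation}\label{eq:immse}
I(M;Y_a)=\frac12\int_0^a\tr K_s\,ds,\qquad a\geq 0.
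\end{equation}

\begin{lem}\label{lem:int}
If $\Sigma=\Id$, then
\begin{equation}\label{eq:int}
I(X;Z)\geq\frac12\int_0^\infty\tr\{K_s^2(K_s+\Id)^{-1}\}\,ds.
\end{equation}
\end{lem}
\begin{proof}
Since $Z$ and $Y_a$ are conditionally independent given $M$, data processing and the chain rule give
\[
I(X;Z)\geq I(Y_a;Z)=I(M;Y_a)-I(M;Y_a|Z).
\]
Apply Eq. \ref{eq:immse} to the law of $M$, and also to its conditional law given $Z$. The right side becomes
\[
\frac12\int_0^a\tr\big(K_s-\E\{\V[M|Y_s,Z]\}\big)\,ds.
\]
The error $N=Z-M$ satisfies $\E[N|X,G]=0$, and hence $\E[N|M,Y_s]=0$. Use Lemma \ref{lem:reg} with $W=Y_s$ and $\tau=1$, and let $a\to\infty$.
\end{proof}

\begin{rem}
If $M$ is normal, an eigenvalue $\lambda$ of $\V[M]$ gives the eigenvalue $\lambda/(1+s\lambda)$ of $K_s$. It contributes $\frac12\log(1+\lambda)$ to Eq. \ref{eq:int}. Lemma \ref{lem:int} therefore reduces to the determinant bound $\log(\nu^{-1/2})$ of \cite{BV}.
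\end{rem}

For a general $M$, the value of $I_G$ constrains $K_s$ only on $0\leq s\leq1$. Minimising that part of the integral gives the square law.

\begin{theorem}\label{thm:lower}
Let $X$ have any distribution, and let $Z\in\R^d$ be square integrable with $\E\{\V[Z|X]\}$ non-singular. Then $I(X;Z)\geq d\,\psi(I_G/d)$.
\end{theorem}
\begin{proof}
Take $\Sigma=\Id$ and $\kappa=I_G/d$, with $v,\rho$ as in Eq. \ref{eq:param}. Put
\[
q(s)=d^{-1}\tr K_s,\qquad q_*(s)=\frac{v}{1+sv},\qquad\phi(x)=\frac{x^2}{1+x}.
\]
The function $\phi$ is convex and non-negative on $[0,\infty)$. Lemma \ref{lem:int} and Jensen's inequality give $I/d\geq\frac12\int_0^1\phi(q)\,ds$. By Eq. \ref{eq:immse}, both $q$ and $q_*$ have integral $2\kappa$ over $[0,1]$.

For $s<s'$, observing $Y_s$ together with $M+(s'-s)^{-1/2}G'$ is equivalent, by sufficiency, to observing $Y_{s'}$. Lemma \ref{lem:reg} therefore gives
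\[
q(s')\leq\frac{q(s)}{1+(s'-s)q(s)}.
\]
The right side increases with $q(s)$, and $q_*$ satisfies the same relation with equality. So $q(s)\leq q_*(s)$ implies $q(s')\leq q_*(s')$, which is the single crossing property of \cite{GWSV,BPPS}. Hence there is an $s_0\in[0,1]$ with $q\geq q_*$ on $[0,s_0)$ and $q\leq q_*$ on $(s_0,1]$.

The weight $w(s)=\phi'(q_*(s))$ is non-increasing. By convexity and the equality of the two integrals,
\[
\int_0^1\{\phi(q)-\phi(q_*)\}\,ds\geq\int_0^1w\,(q-q_*)\,ds=\int_0^1\{w-w(s_0)\}(q-q_*)\,ds\geq0.
\]
Finally, $q_*'=-q_*^2$, so
\[
\int_0^1\phi(q_*)\,ds=\int_\rho^v\frac{dx}{1+x}=-\log(1-\rho^2)=2\psi(\kappa).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:cap}
Suppose that a channel has conditional mean $m(x)$ and that $\V[Z|X=x]\preceq\Sigma_0$ for all $x$, with $\Sigma_0$ non-singular. Let $\mathcal F$ be any class of input distributions under which $m(X)$ is square integrable. Let $C$ and $C_G$ be the capacities over $\mathcal F$ of this channel and of $x\mapsto m(x)+\Sigma_0^{1/2}G$. Then $C\geq d\,\psi(C_G/d)$, where $\psi(\infty)=\infty$.
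\end{cor}
\begin{proof}
For each input, add to $Z$ independent centred normal noise with covariance $\Sigma_0-\Sigma$. This cannot increase the information. Apply Theorem \ref{thm:lower} and take the supremum over $\mathcal F$.
\end{proof}

\section{Sharpness under matching of higher moments}

The proof of Theorem \ref{thm:lower} uses only linear regression, discards all $s>1$, and ignores every moment above the second. Nevertheless, in high dimension it loses nothing.

\begin{theorem}\label{thm:sharp}
Let $v>0$ and $\kappa=\frac12\log(1+v)$. Let $k_d\geq2$ be integers with $\log k_d=o(\sqrt{\log d})$; for example, $k_d$ may be any constant. There are $k_d$-wise Gaussian pairs $(X_d,Z_d)$ in $\R^d\times\R^d$, with $X_d$ of finite support, such that as $d\to\infty$
\begin{equation}\label{eq:sharp}
\frac{\E|X_d|^2}{d}\to v,\qquad\frac{I(X_d;X_d+G)}{d}\to\kappa,\qquad\frac{I(X_d;Z_d)}{d}\to\psi(\kappa).
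\end{equation}
\end{theorem}

The first two limits say that the inputs achieve the capacity of the Gaussian channel with power $v$.

The input will be a sum of many weak codewords, all describing the same Gaussian vector. Each output coordinate adds up a random fraction $\alpha$ of the summands and rescales the result. The error is then unbiased and nearly normal. If this sampling were independent across coordinates, the sampled entries of a codeword would nearly determine it. We instead let random polynomials of low degree choose the samples. They are still $k$-wise independent, but they expose only about a fraction $\alpha$ of the bits of each codeword.

We need three Lemmas, all proved in the Appendix. Let $d=2^n$ and index coordinates by $\F_2^n$. The Reed--Muller code $\RM(\ell,n)$ consists of the evaluations of polynomials of degree at most $\ell$ over $\F_2$. We regard it as a subset of $\{\pm1\}^d$ through $y\mapsto(-1)^y$. For a code $\cC$, let $\cC_S$ be the set of its restrictions to the coordinates in $S$.

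\begin{lem}\label{lem:sample}
Let $\alpha\in(0,1)$ be a multiple of $2^{-c}$ for a positive integer $c$, and let $1\leq t<n$ be an integer. There is a random set $S\subset\F_2^n$ whose indicators $1\{i\in S\}$ have mean $\alpha$ and are $2^t$-wise independent, such that every code $\cC=\RM(\ell,n)$ satisfies
\[
\E\log|\cC_S|\leq\alpha\log|\cC|+ctd/\sqrt n.
\]
\end{lem}

\begin{lem}\label{lem:cover}
Fix $0<b<1/2$. For all large $n$ there is a code $\cC=\RM(\ell,n)$ with $\log|\cC|\leq b^2d/2$, and a joint law of $U\in\cC$ and $\Gamma\sim\cN(0,\Id)$, such that $\E\langle U,\Gamma\rangle\geq b(1-2b)d$.
\end{lem}

\begin{lem}\label{lem:cont}
Let $X,Y\in\R^d$ be jointly distributed, with $X$ of finite support and $Y$ non-degenerate normal. Suppose that $\E\,D(P_{Y|X}\|\cN(X,\Id))\leq\epsilon d$. Then $Y$ and $X+G$ can be coupled with mean square distance at most $2\epsilon d$, and
\[
h(X+G)\geq h(Y)-(\sqrt{2\epsilon}+\epsilon)d.
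\]
\end{lem}

We also use two elementary facts. If $W$ takes values in a finite set $\mathcal W$, then
\begin{equation}\label{eq:gibbs}
H(W)+\E f(W)\leq\log\sum_{w\in\mathcal W}e^{f(w)}.
\end{equation}
If $\xi=\sum_ja_j\varepsilon_j$ with independent uniform signs $\varepsilon_j$, and $\sum_ja_j^2\leq a$, then
\begin{equation}\label{eq:subg}
\E e^{\theta\xi^2/2}=\E e^{\sqrt\theta g\xi}\leq\E e^{\theta ag^2/2}=(1-\theta a)^{-1/2},\qquad0\leq\theta<1/a,
\end{equation}
where $g$ is an independent $\cN(0,1)$ variable.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
With $\rho$ as in Eq. \ref{eq:param}, set $\alpha=\rho/(1+\rho)$ and $\theta=\rho^2/(1+\rho)$. Then
\begin{equation}\label{eq:ident}
\frac{\rho(1-\alpha)}{\alpha}=1,\qquad\frac{\theta\rho}{\alpha}=\rho^2,\qquad\theta(1+v)=\alpha v.
\end{equation}
Until Step 5 we assume that $\alpha$ is a dyadic rational, that $d=2^n$, and that $k=2^t$ with $1\leq t=t_n=o(\sqrt n)$. Let $L$ be a large integer, put $b=\sqrt{v/L}$, and take $\cC$ from Lemma \ref{lem:cover}. Thus $L\log|\cC|\leq vd/2$. We write $o(1)$ for a quantity $\epsilon_{n,L}$ with $\lim_{L\to\infty}\limsup_{n\to\infty}|\epsilon_{n,L}|=0$.

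\emph{Step 1: choice of codebooks.} Let $S=(S_1,\dots,S_L)$ consist of independent copies of the set in Lemma \ref{lem:sample}. For an $L\times d$ array $u$ of signs, define
\[
x_i(u)=\sqrt{\frac\rho L}\sum_{j=1}^Lu_{ji},\qquad z_i(u,S)=\frac1\alpha\sqrt{\frac\rho L}\sum_{j:\,i\in S_j}u_{ji}.
\]
The vector $z(u,S)$ depends on row $j$ of $u$ only through its restriction to $S_j$. Let $T=T(S)$ be the set of coordinates that lie in at most $(\alpha+L^{-1/3})L$ of the sets $S_j$. Put $a_L=\rho(\alpha+L^{-1/3})/\alpha^2$. Since $\theta a_L\to\rho^2$, we may assume that $\theta a_L<1$.

For an array $\sigma$ of signs, with $\sigma u$ denoting the entrywise product, let
\[
A(\sigma)=\sum_{u\in\cC^L}e^{|x(\sigma u)|^2/2},\qquad
B(\sigma,S)=\sum_{u\in\cC_{S_1}\times\dots\times\cC_{S_L}}\exp\Big\{\frac\theta2\sum_{i\in T}z_i(\sigma u,S)^2\Big\}.
\]
If $\sigma$ is uniformly random, then for each fixed $u$ the entries of $\sigma u$ are independent uniform signs. By Eq. \ref{eq:subg} and $(1-\rho)^{-1/2}=e^\kappa$, the averages of $A$ and $B$ over $\sigma$ are at most
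\[
\bar A=e^{(v/2+\kappa)d}\qquad\text{and}\qquad\bar B(S)=(1-\theta a_L)^{-d/2}\prod_j|\cC_{S_j}|
\]
respectively. We can therefore fix one $\sigma$ with $A(\sigma)/\bar A+\E_S[B(\sigma,S)/\bar B(S)]\leq2$. For this $\sigma$, Jensen's inequality and Lemma \ref{lem:sample} give
\begin{align}
\log A(\sigma)&\leq(v/2+\kappa)d+\log2,\label{eq:A}\\
d^{-1}\E_S\log B(\sigma,S)&\leq\alpha v/2-\tfrac12\log(1-\rho^2)+o(1).\label{eq:B}
\end{align}

\emph{Step 2: the input.} Draw $\Gamma\sim\cN(0,\Id)$. For each row $\sigma_j$ of $\sigma$, the vector $\sigma_j\Gamma$ is standard normal. Draw $U_j'\in\cC$ from the conditional law in Lemma \ref{lem:cover}, with $\sigma_j\Gamma$ as the normal vector, and put $U_j=\sigma_jU_j'$. Let $U$ be the array with rows $U_j$, generated independently of $S$. Define
\[
X=x(U),\qquad Y=\sqrt{1+v}\,\Gamma.
\]
Since $\langle U_j,\Gamma\rangle=\langle U_j',\sigma_j\Gamma\rangle$,
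\[
\E\langle X,Y\rangle\geq\sqrt{(1+v)\rho L}\;b(1-2b)d=v(1-2b)d.
\]
Also $h(Y|X)\geq h(Y)-H(U)$, and $h(Y)=\frac d2\log(2\pi e)+\kappa d$. Hence
\begin{align*}
\E\,D(P_{Y|X}\|\cN(X,\Id))&=-h(Y|X)+\tfrac d2\log(2\pi)+\tfrac12\E|Y-X|^2\\
&\leq H(U)+\tfrac12\E|X|^2-\kappa d+\tfrac12vd-\E\langle X,Y\rangle\\
&\leq2bvd+\log2.
\end{align*}
The last line uses Eq. \ref{eq:A} and the bound $H(U)+\frac12\E|X|^2\leq\log A(\sigma)$ from Eq. \ref{eq:gibbs}.

Lemma \ref{lem:cont} now applies with $\epsilon=o(1)$. Its coupling shows that $d^{-1}\E|X+G|^2=1+v+o(1)$. Its entropy bound shows that $d^{-1}I(X;X+G)\geq\kappa-o(1)$. Together with the upper bound $I(X;X+G)\leq\frac d2\log(1+\E|X|^2/d)$, these give
\begin{equation}\label{eq:input}
d^{-1}\E|X|^2=v+o(1),\qquad d^{-1}I(X;X+G)=\kappa+o(1).
\end{equation}

\emph{Step 3: a preliminary output.} Let $Z^0=z(U,S)$ and $\xi=Z^0-X$, so that
\[
\xi_i=\sqrt{\frac\rho L}\sum_{j=1}^L\Big(\frac{1\{i\in S_j\}}{\alpha}-1\Big)U_{ji}.
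\]
Given $U$, this is a sum of $L$ independent centred terms. Each has variance $1/L$ by Eq. \ref{eq:ident}, and absolute value at most $\alpha^{-1}L^{-1/2}$. In particular, $\E|Z^0|^2=\E|X|^2+d$.

Hoeffding's inequality gives $\mathbb P(i\notin T)\leq\exp(-2L^{1/3})$, and $(Z_i^0)^2\leq L/\alpha^2$ always. Therefore
\[
d^{-1}\E\sum_{i\in T}(Z_i^0)^2=1+v+o(1).
\]
For each value of $S$, apply Eq. \ref{eq:gibbs} to the restrictions $(U_j'|_{S_j})_{j\leq L}$, which determine $Z^0$. Averaging over $S$ and using Eq. \ref{eq:B}, we obtain
\begin{equation}\label{eq:ent}
d^{-1}H(Z^0|S)\leq\frac{\alpha v}2-\frac12\log(1-\rho^2)-\frac{\theta(1+v)}2+o(1)=\psi(\kappa)+o(1).
\end{equation}
The first and third terms cancel by Eq. \ref{eq:ident}.

\emph{Step 4: making the errors exactly normal.} The law of $\xi_i$ given $U$ depends only on column $i$ of $U$. Let $\eta=\eta_L>0$ be the largest quadratic Wasserstein distance between this law and $\cN(0,1)$, over the $2^L$ possible columns. Along any sequence of columns with $L\to\infty$, the laws converge weakly to $\cN(0,1)$ by Lindeberg's theorem, and their second moments equal $1$. They therefore converge in Wasserstein distance. So $\eta_L\to0$, and we may assume that $\eta<1$.

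Conditionally on $U$, use an optimal coupling to generate from $\xi_i$ a standard normal variable $N_i$ with $\E[(N_i-\xi_i)^2|U]\leq\eta^2$. Use independent auxiliary randomness for each $i$. The output is
\[
Z=X+\sqrt{1-\eta}\,N+\sqrt\eta\,G'.
\]
Given $U$, the error $Z_i-X_i$ is standard normal. It is a function of the vector $(1\{i\in S_j\})_{j\leq L}$ and of randomness used only at coordinate $i$. Any $k$ of these vectors are independent, by Lemma \ref{lem:sample} and the independence of the $S_j$. Hence any $k$ errors are independent standard normals given $U$. Since $X$ is a function of $U$, the same holds given $X$. So $(X,Z)$ is $k$-wise Gaussian.

Write $Z=Z^0+R+\sqrt\eta\,G'$, where $R=\sqrt{1-\eta}\,N-\xi$. The triangle inequality gives $\E R_i^2\leq4\eta^2$. As $S$ is independent of $U$, and $G'$ is independent of $(U,S,R)$,
\begin{align*}
I(X;Z)&\leq I(U;Z^0|S)+I(U;Z|Z^0,S)\\
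&\leq H(Z^0|S)+h(R+\sqrt\eta\,G')-h(\sqrt\eta\,G')\\
&\leq H(Z^0|S)+\tfrac d2\log(1+4\eta).
\end{align*}
With Eq. \ref{eq:ent}, this shows that
\begin{equation}\label{eq:out}
d^{-1}I(X;Z)\leq\psi(\kappa)+o(1).
\end{equation}

\emph{Step 5: general $v$ and $d$.} Fix $\epsilon>0$. The values of $v$ for which $\alpha$ is dyadic are dense. Choose one that changes each of $v$, $\kappa$ and $\psi(\kappa)$ by less than $\epsilon$. For a general dimension $d$, put $n=\lfloor\frac12\log_2d\rfloor$. Let $t_n$ be the largest value of $\lceil\log_2k_d\rceil$ over the dimensions $d$ giving this $n$. Then $t_n=o(\sqrt n)$. Fix $L$ so that the errors in Eqs. \ref{eq:input} and \ref{eq:out} are below $\epsilon$ for all large $n$.

Concatenate $\lfloor d/2^n\rfloor$ independent copies of the pair in dimension $2^n$. On the remaining coordinates, of which there are fewer than $\sqrt d$, use zero input and independent standard normal noise. The result is $k_d$-wise Gaussian, and power and information add over the copies. Letting $\epsilon$ tend to zero slowly with $d$ gives the first two limits in Eq. \ref{eq:sharp}, together with $\limsup d^{-1}I(X_d;Z_d)\leq\psi(\kappa)$. Theorem \ref{thm:lower} supplies the matching lower limit.
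\end{proof}

\section{Applications}

\subsection{What moment calculations can guarantee}

Theorem \ref{thm:lower} converts a calculation of $\E[Z|X]$ and $\Sigma$ into a lower bound under the input distribution actually of interest. The conditional mean need not be normal, smooth or invertible. For a finite set of treatments, $I_G$ is obtained from the entropy of a known normal mixture. A Gaussian value of one bit per output guarantees $0.596$ bits per output, and half a bit guarantees $0.207$ bits. The next result shows that checking further moments cannot raise these guarantees uniformly in the dimension.

\begin{cor}
Fix $\kappa>0$. The infimum of $I/d$, over all dimensions and all pairs as in Theorem \ref{thm:lower} with $I_G/d\geq\kappa$, equals $\psi(\kappa)$. For every $k\geq2$, the infimum is unchanged if only $k$-wise Gaussian pairs are allowed.
\end{cor}
\begin{proof}
Theorem \ref{thm:lower} gives one direction. For the other, apply Theorem \ref{thm:sharp} at $\kappa'>\kappa$ and let $\kappa'\downarrow\kappa$.
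\end{proof}

As $\kappa\to\infty$, the loss $\kappa-\psi(\kappa)$ increases to $\frac12\log2$. So the half-bit bound is approached even by $k$-wise Gaussian pairs. As $\kappa\to0$ we have $\psi(\kappa)\sim2\kappa^2$, so almost all of the Gaussian value can be absent.

For the pairs of Theorem \ref{thm:sharp}, $\log(\nu^{-1/2})$ lies between $I_G$ and $\frac d2\log(1+\E|X|^2/d)$. It thus exceeds the true information by $\frac12\log(1+\rho)+o(1)$ per dimension. The normality assumption in \cite{BV} therefore cannot be replaced by the assumption that the input achieves the Gaussian capacity.

\subsection{A gap that is polynomial in the dimension}

The construction above needs very large $d$ to produce a large ratio $I_G/I$. If only two conditional moments are matched, a simpler form of the sampling idea gives an explicit rate.

\begin{theorem}\label{thm:poly}
For every large prime $p$ and $d=2p^2$, there is a pair in $\R^d\times\R^d$ with $X$ of finite support, $\E[Z|X]=X$ and $\V[Z|X]=\Id$, such that
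\[
I_G\geq p/20,\qquad I(X;Z)\leq2\sqrt{p\log p}.
\]
In particular, $I_G/I$ is at least a constant times $d^{1/4}/\sqrt{\log d}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

We do not claim that the exponent $1/4$ is optimal, or that Eq. \ref{eq:main} is optimal in a fixed dimension. In Theorem \ref{thm:sharp}, every set of $k$ errors is independent of the input, but the whole error vector need not be. Whether the square law can be improved for fully input-independent additive noise is not settled here.

\section{Appendix}
\subsection{Additional proofs}

We use Talagrand's inequality \cite{Tal}: any law $P$ on $\R^d$ can be coupled with $\cN(x,\Id)$ so that the mean square distance is at most $2D(P\|\cN(x,\Id))$.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The residual $\Delta=M-\E[M|W]$ has covariance $K$ and is uncorrelated with $N$. The sum $\Delta+N$ is a function of $(W,M+N)$. The predictor
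\[
\E[M|W]+K(K+\tau\Id)^{-1}(\Delta+N)
\]
of $M$ has error matrix $K-K^2(K+\tau\Id)^{-1}$, and the conditional mean does at least as well. An eigenvalue $\lambda$ of $K$ gives the eigenvalue $\tau\lambda/(\lambda+\tau)$ of this matrix. The trace bound follows by concavity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
We work over $\F_2$. Take independent uniform elements $g_1,\dots,g_c$ of $\RM(t,n)$ and a fixed set $Q\subset\F_2^c$ of size $\alpha2^c$. Put
\[
S=\{i:(g_1(i),\dots,g_c(i))\in Q\}.
\]
The dual of $\RM(t,n)$ has minimum distance $2^{t+1}$ \cite{MS}. So the values of each $g_j$ at any $2^t$ points are independent uniform bits, which proves the claim about the indicators.

The remaining claim follows from a dimension count in the style of \cite{Smol}. Let $m_\ell=\sum_{j\leq\ell}\binom nj$ be the dimension of $\RM(\ell,n)$, where negative degrees give the zero code. Put $\ell'=\ell-ct$. The indicator of the complement $S^{\mathrm c}$ is a polynomial of degree at most $ct$. Hence the space $1_{S^{\mathrm c}}\cdot\RM(\ell',n)$ is contained in $\cC$, and it lies in the kernel of restriction to $S$.

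Fix a set $J$ of $m_{\ell'}$ coordinates on which $\RM(\ell',n)$ takes all possible values. The space above has dimension at least $|J\setminus S|$, whose mean is $(1-\alpha)m_{\ell'}$. Thus
\[
\E\dim\cC_S\leq m_\ell-(1-\alpha)m_{\ell'}\leq\alpha m_\ell+(m_\ell-m_{\ell'})\leq\alpha m_\ell+ctd/\sqrt n,
\]
because $\binom nj\leq2^n/\sqrt n$ for all $j$. Multiply by $\log2<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Reeves and Pfister \cite{RP} proved the following. On any binary-input memoryless symmetric channel, a sequence of Reed--Muller codes with lengths tending to infinity and limiting rate below capacity has vanishing bit-error probability under bitwise maximum a posteriori decoding.

The channel with inputs $\pm b$ and additive noise $g\sim\cN(0,1)$ is of this type. Since $\log\cosh y\leq y^2/2$, its capacity is
\[
b^2-\E\log\cosh(b^2+bg)\geq b^2/2-b^4/2.
\]
Put $\delta=b^2/2-b^4>0$, and let $\cC$ be the largest Reed--Muller code of length $d$ with $\log|\cC|\leq\delta d$. The bound $\binom nj\leq2^n/\sqrt n$ shows that $d^{-1}\log|\cC|\to\delta$ as $n\to\infty$.

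Let $U$ be uniform on $\cC$ and put $W=bU+G$. The cited theorem and Fano's inequality give $H(U|W)\leq\sum_iH(U_i|W)=o(d)$. Hence
\[
D(P_W\|\cN(0,\Id))=b^2d/2-I(U;W)=b^4d+o(d).
\]
For large $n$, Talagrand's inequality lets us adjoin to $(U,W)$ a standard normal $\Gamma$ with $\E|W-\Gamma|^2\leq4b^4d$. Since $|U|^2=d$,
\[
\E\langle U,\Gamma\rangle\geq\E\langle U,W\rangle-2b^2d=b(1-2b)d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
This is a form of the Wasserstein continuity of entropy in \cite{PW}. Applying Talagrand's inequality conditionally on $X$ gives the coupling of $Y$ with $Y'=X+G$.

Let $e^{-F}$ be the density of $Y'$. Up to a constant, $F(y)-|y|^2/2$ equals $-\log\E\exp(\langle X,y\rangle-|X|^2/2)$, which is concave. So
\[
F(Y)\leq F(Y')+\langle\nabla F(Y'),Y-Y'\rangle+\tfrac12|Y-Y'|^2.
\]
Also $\nabla F(Y')=\E[G|Y']$, so $\E|\nabla F(Y')|^2\leq d$. Non-negativity of relative entropy and the Cauchy--Schwarz inequality now give
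\[
h(Y)\leq\E F(Y)\leq h(Y')+\sqrt{2\epsilon}\,d+\epsilon d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $\ell=\lceil\sqrt{p/\log p}\,\rceil$ and $\omega=e^{2\pi\mathrm i/p}$. There are at least $p^{\ell^2/2}\geq e^{p/2}$ polynomials $f$ on $\F_p^2$ of degree at most $\ell$ with $f(0)=0$. Draw $f$ uniformly from a fixed set of $\lfloor e^{p/16}\rfloor$ of them, and put
\[
X=p^{-1/2}\big(\omega^{f(y)}\big)_{y\in\F_p^2}\in\mathbb C^{p^2}=\R^d,\qquad\text{so that }|X|^2=p.
\]

The difference of two distinct polynomials in the set has some degree $j$ with $1\leq j\leq\ell<p$. Choose a direction in which its leading homogeneous part is non-zero. On each of the $p$ lines in that direction, the difference restricts to a univariate polynomial $g$ of degree $j$. Weil's bound \cite[Theorem 5.38]{LN} gives $|\sum_{a\in\F_p}\omega^{g(a)}|\leq(j-1)\sqrt p$. For large $p$, distinct values of $X$ therefore have inner product at most $\ell\sqrt p\leq p/2$, and squared distance at least $p$. Nearest-neighbour decoding of $X+G$ errs with probability at most $e^{p/16}e^{-p/8}$. Fano's inequality gives $I(X;X+G)\geq p/20$ for large $p$.

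Let $\Lambda$ be an independent uniform affine line in $\F_p^2$, and put $Z_y^0=p\,1\{y\in\Lambda\}X_y$. A point lies on $\Lambda$ with probability $1/p$, and two distinct points do so with probability $1/\{p(p+1)\}$. So $\E[Z^0|X]=X$. The covariance matrix of $(p\,1\{y\in\Lambda\})_y$ has diagonal entries $p-1$ and off-diagonal entries $-1/(p+1)$, and is thus at most $p\,\Id$. Since $|X_y|^2=1/p$, it follows that $\V[Z^0|X]\preceq\Id$.

Let $\beta$ be an independent Bernoulli variable with mean $1/p$, and define
\[
Z=Z^0+\beta\sqrt p\,(\Id-\V[Z^0|X])^{1/2}G'.
\]
Then $\E[Z|X]=X$ and $\V[Z|X]=\Id$. Given $\Lambda$ and $\beta=0$, the output is determined by the restriction of $f$ to $\Lambda$, which takes at most $p^{\ell+1}$ values. Hence, for large $p$,
\[
I(X;Z)\leq I(X;Z|\Lambda,\beta)\leq(\ell+1)\log p+H(X)/p\leq2\sqrt{p\log p}.\qedhere
\]
\end{proof}

\end{document}
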